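# Hidden conservation laws and long runs of conditioned random walks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The zero variance sampling law for an event $\{u(X_1)+\dots+u(X_n)\in A\}$ is the conditional law of the i.i.d. sample. For regular light-tailed summands, adaptive tilting is known to reproduce it on runs of length $k\sim n$. We prove a version of this fact without regularity.

Let $u$ be integer valued with $|u|\le n^\lambda$, let the law of the $X_i$ and the set $A$ be arbitrary, and let $0<\delta<\epsilon<1$. The conditional law of the first $n-n^{1-\delta}$ terms is then close in total variation to a mixture of simple schemes. Each sets aside at most $n^\epsilon$ outliers and draws the other terms by adaptive tilting in an exponential family of dimension at most $1+2\lambda/(\epsilon-\delta)$. These terms are also described by an i.i.d. law times a Gaussian factor. For that description the bound on the dimension is exact when $\delta$ is small and $2\lambda/\epsilon$ is not an integer.

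The approximation extends to lattice vectors. It also extends to large and moderate deviations of any continuous real law whose left tail is polynomially bounded, with no condition on the right tail.

## 1 Introduction and notation

### 1.1 Motivation and context

Let $X_1,\dots,X_n$ be i.i.d. with law $p$. Put $U_i:=u(X_i)$ and $U_{1,n}:=U_1+\dots+U_n$, and consider
$$\mathcal E_n:=\{U_{1,n}\in A\},\qquad P_n:=P(\mathcal E_n)>0 .$$
An Importance Sampling (IS) estimator of $P_n$ has zero variance when its runs follow the conditional law given $\mathcal E_n$. One therefore wants to know what this law looks like on almost the whole run.

The Gibbs conditioning principle describes short runs. Under suitable hypotheses, $k=o(n)$ terms are nearly i.i.d. with a tilted law [9, 10, 12]. Broniatowski and Caron [6, 7] reached $k/n\to1$ by first drawing the value of the sum and then updating the tilt after each term. Caron [8] treats several constraints. Related state-dependent tilts give efficient estimators [5, 13].

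These long run theorems assume exponential moments, steepness and an integrability condition on the characteristic function. For regular heavy tails there is a different picture, with one large summand [2, 3]. Much less is known without such hypotheses. Janson [16] finds the limit of a fixed number of terms for arbitrary weights on the nonnegative integers. The finite de Finetti bounds that hold for all laws stop at $k=o(\sqrt n)$ [11, 14]. We know of no long run theorem for general laws.

Two toy cases show what can go wrong.

1. Let the $U_i$ take the values $0$ and $2$, and the value $1$ with a tiny probability. Given an odd total, exactly one summand is likely to equal $1$. It is an *outlier* and has to be placed separately.

2. Let the $U_i$ be uniform on $\{0,1,n+1\}$. The total determines all three frequencies, so given the total the run is a draw without replacement. The single constraint hides a second *conservation law*. Tilting jointly along $u$ and $\mathbf 1_{\{u=1\}}$ reproduces the draw exactly as long as all three values remain, while a tilt along $u$ has one parameter too few.

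Our main result, Theorem 1, says that these are the only obstructions. For every lattice law of polynomial range and every set $A$, adaptive tilting is valid on long runs once few outliers are removed and boundedly many conserved sums are added. Theorem 3 transfers this to real summands. Theorem 4 shows that the added sums are needed, even for a fixed bounded density satisfying Cramér's condition.

The proof has three parts.

- We lift an arbitrary lattice law, after removing a small set, to a lattice of bounded dimension in which a local limit theorem holds.
- An entropy bound shows that one such lift serves along the whole conditioned run.
- A convexity argument shows that if the true law of the next term has the Fourier decay provided by the lift, then it is very close to an exponential tilt.

The first part is inspired by inverse Littlewood–Offord theory [1, 17, 18, 19], which places most summands in a progression of bounded rank, and by Halász's use of level sets of the characteristic function [15]. That theory controls orders of magnitude, whereas we need ratios tending to one. Conditioning on a few coordinates to stabilize the others is a familiar device in de Finetti theorems [4]. The use of superadditivity of relative entropy comes from [9].

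### 1.2 Notations and assumptions

#### 1.2.1 Conditional laws

The $X_i$ take values in a standard Borel space. We write $Q$ for the law of $X_1^n=(X_1,\dots,X_n)$ given $\mathcal E_n$, and $Q_k$ for its marginal on $X_1^k$. The total variation distance is $\|\mu-\nu\|:=\sup_S|\mu(S)-\nu(S)|$. Relative entropy is denoted $\mathrm{KL}$ and Shannon entropy $H$.

#### 1.2.2 Frames and tilted laws

Let $u$ take finitely many values in $\mathbb Z^d$. A *frame of rank $r$* is a set $B$ of values of $U_1$, each of positive probability, together with a map $F:B\to\mathbb Z^r$. We require that $1,F_1,\dots,F_r$ be linearly independent on $B$ and that their span contain the $d$ coordinate functions. When $u(x)\in B$ we write $F(x)$ for $F(u(x))$.

For $v$ interior to the convex hull of $F(B)$, the tilted law is
$$\Pi^v(dx)\propto e^{\theta\cdot F(x)}\,\mathbf 1_B(u(x))\,p(dx),$$
where $\theta$ is the unique vector for which $F$ has mean $v$. For other $v$ we take $\theta=0$. If $r=0$, then $B$ is a single point and there is nothing to tilt.

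#### 1.2.3 Specific sequences

We fix $d\ge1$, $\lambda>0$ and $0<\delta<\epsilon<1$, and set
$$\ell:=\lfloor n^{1-\delta}/2\rfloor,\qquad k:=n-2\ell\ \ge\ n-n^{1-\delta}.$$

## 2 Conditioned samples

Suppose that a frame has been chosen as a function of the last summands $W:=U_{n-\ell+1}^n$. An index $i\le n-\ell$ is *ordinary* if $U_i\in B$, and an *outlier* otherwise. Let $m$ be the number of ordinary indices, and let $y$ be the sum of $F(X_i)$ over them.

The *label* $\omega$ consists of $W$, the positions and $u$-values of the outliers, and $y$. It plays the role of the value of the sum in [6]. Let $Q^\omega$ be the law $Q$ conditioned on the label.

The label determines $U_{1,n}$. Under $Q^\omega$, the ordinary terms are therefore $m$ i.i.d. draws from $p(\cdot\mid u\in B)$ conditioned on their $F$-sum being $y$. We call this law the *bridge* with parameters $(m,y)$.

Define a law $G_k^\omega$ on runs of length $k$ as follows.

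> **Algorithm.** Set $j\leftarrow m$ and $s\leftarrow y$. For $i=1,\dots,k$:
>
> - if $i$ is an outlier, draw $Y_i$ from $p$ given its prescribed $u$-value;
> - otherwise draw $Y_i$ from $\Pi^{s/j}$, then set $s\leftarrow s-F(Y_i)$ and $j\leftarrow j-1$.

Let $G_k$ be the mixture of the $G_k^\omega$ over the law of $\omega$ under $Q$.

**Theorem 1.** *There are $\gamma>0$ and $n_0$, depending only on $d,\lambda,\delta,\epsilon$, with the following property. Let $n\ge n_0$, let $p$ be any law, let $u$ take values in $\mathbb Z^d\cap[-n^\lambda,n^\lambda]^d$, and let $A$ be any set with $P_n>0$. Then the frame can be chosen with rank*
$$r\le d+\frac{2d\lambda}{\epsilon-\delta}\tag{1}$$
*so that the following hold outside a set of labels of $Q$-probability at most $n^{-\gamma}$.*

*(i) There are at most $n^\epsilon$ outliers, and at most $\ell/2$ of them have index larger than $k$.*

*(ii) $\|Q_k^\omega-G_k^\omega\|\le n^{-\gamma}$.*

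*(iii) Let $\Pi:=\Pi^{y/m}$ and let $\Sigma$ be the covariance matrix of $F$ under $\Pi$. For $i\le m-\ell/2$, the law of the first $i$ ordinary terms under $Q^\omega$ has density*
$$\Big(\frac m{m-i}\Big)^{r/2}\Big[\exp\Big(-\frac{S^{T}\Sigma^{-1}S}{2(m-i)}\Big)+R\Big],\qquad S:=\sum_{h=1}^i\Big(F(x_h)-\frac ym\Big),$$
*with respect to $\Pi^{\otimes i}$, where $|R|\le n^{-\gamma}$ everywhere.*

*In particular, $\|Q_k-G_k\|\le2n^{-\gamma}$.*

The proof is in the Appendix. Both $p$ and $A$ may depend on $n$, and $P_n$ may be arbitrarily small. For example, the theorem covers balls-in-boxes models with arbitrary weights and polynomially many balls.

Part (iii) gives a Gibbs principle for all runs of length $o(n)$.

**Corollary 2.** *For the labels of Theorem 1 and $i\le n/2$, the law of the first $i$ ordinary terms under $Q^\omega$ is within $O(i/n+n^{-\gamma})$ of $\Pi^{\otimes i}$ in total variation.*

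**Proof.** For large $n$ we have $m-i\ge n/3$, so the prefactor in (iii) is $1+O(i/n)$. Now use $1-e^{-t}\le t$ and the fact that $S^T\Sigma^{-1}S$ has mean $ri$ under $\Pi^{\otimes i}$. ∎

We turn to the threshold events studied in [6].

**Theorem 3.** *Let $p$ and a real function $u$ be fixed. Assume that $U_1$ has no atoms or is integer valued, and that $P(U_1<-t)=O(t^{-\alpha})$ for some $\alpha>0$. Let $A=(na_n,\infty)$, where $(a_n)$ is bounded and $\limsup a_n<\operatorname{ess\,sup}U_1$.*

*Then $Q$ is at total variation distance $o(1)$ from a conditional law of $p^{\otimes n}$ covered by Theorem 1, with $d=1$ and $\lambda=\lceil2/\alpha\rceil+6$. The corresponding mixture $G_k$ satisfies $\|Q_k-G_k\|\to0$.*

## 3 How many conservation laws are needed?

Let $\mathcal M_n(r)$ be the set of mixtures of laws on runs of length $k$ of the following kind: at most $n^\epsilon$ coordinates are constant, and the others have a density bounded by $n^{\delta r/2}\log n$ with respect to some i.i.d. law.

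If (i) and (iii) of Theorem 1 hold with ranks at most $r$, then $Q_k$ is at distance $o(1)$ from $\mathcal M_n(r)$. To see this, condition on the label and on the outliers themselves, and use $m/(m-i)\le2n/\ell$. The next theorem therefore bounds the rank from below.

**Theorem 4.** *Let $D\ge1$ be an integer.*

*(a) If $D<1+2\lambda/\epsilon$, there are laws on $\mathbb Z\cap[0,n^\lambda]$ and one-point sets $A$ for which the distance from $Q_k$ to $\mathcal M_n(D-1)$ tends to $1$.*

*(b) If $D<1/\epsilon-1$, the same holds along a subsequence for a fixed bounded density on $[0,\infty)$ with $Ee^{X_1}<\infty$, and for $A=(na_n,\infty)$ with $a_n$ converging to a limit larger than $EX_1$.*

*In both cases $u(x)=x$.*

Suppose that $2\lambda/\epsilon$ is not an integer and $\delta$ is small. By (1) and (a), the least rank for which Theorem 1 holds in dimension one is then exactly $1+\lfloor2\lambda/\epsilon\rfloor$. By (b), the order $1/\epsilon$ is also needed in Theorem 3.

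**Proof.** *Step 1: frozen counts force a large rank.* Let $\epsilon<\epsilon'<1$ and $M:=\lceil n^{\epsilon'}\rceil$. Suppose there are $D$ disjoint sets such that, with $Q$-probability tending to $1$, each contains exactly $M$ of the $n$ terms.

On this event the counts among the first $k$ terms are hypergeometric, with variance at most $Mn^{-\delta}$. Put $w:=\sqrt{Mn^{-\delta}}\log n$, and let $\mathcal H$ be the event that all $D$ counts are within $w$ of $Mk/n$. Then $Q_k(\mathcal H)\to1$.

Consider $k'\ge k-n^\epsilon$ i.i.d. draws from any law. A given vector of counts in $[M/2,2M]^D$ has probability $O(M^{-D/2})$. Indeed, this probability is largest when the class probabilities equal the observed frequencies, and Stirling's formula then applies. Every member of $\mathcal M_n(D-1)$ thus gives $\mathcal H$ a probability at most
$$O(w^DM^{-D/2})\,n^{\delta(D-1)/2}\log n=O\big(n^{-\delta/2}(\log n)^{D+1}\big).$$
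It remains to produce frozen counts. Put $b:=\lceil\sqrt M\log n\rceil$.

*Step 2: proof of (a).* Choose $\epsilon'$ with $(D-1)\epsilon'<2\lambda$. Give mass $M/n$ to each of $1,b,\dots,b^{D-1}$, and the remaining mass to $0$. Let $N_h$ be the number of terms equal to $b^h$, and condition on
$$\sum_{h=0}^{D-1}(N_h-M)b^h=0.\tag{2}$$
Before conditioning, all the $N_h$ equal $M$ with probability of order $M^{-D/2}$.

In any other solution of (2), the first nonzero difference $N_h-M$ is a multiple of $b$. By Bernstein's inequality, a deviation of size at least $b$ in some count has probability $O(e^{-(\log n)^2/3})$. Hence the counts are frozen.

*Step 3: proof of (b).* Choose $\epsilon'$ with $(D+1)\epsilon'<1$. Put
$$L:=\lceil\sqrt n(\log n)^3\rceil,\qquad t_0:=ML\sum_{h<D}b^h .$$
Then $t_0/n$ decays like a power of $n$.

For each $n$ in a rapidly increasing sequence, let a variable $Z$ take each value $Lb^h$, $0\le h<D$, with probability $M/n$. Let $Z=0$ otherwise. The sequence can be chosen so that $EZ<\infty$ and, at each scale $n$:

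- the values from earlier scales are at most $\log n-1$;
- the values from later scales exceed $n^2$ and have total mass at most $n^{-2}$.

Let $\mu$ be the law of $Z$ plus an independent uniform variable on $(0,1)$, and let $p(dx)\propto e^{-x}\mu(dx)$. This law has a bounded density, satisfies $Ee^{X_1}<\infty$, and has a smaller mean than $\mu$.

Fix a scale $n$ and work under $\mu^{\otimes n}$. Let $N_h$ count the terms with integer part $Lb^h$. Let $T$ be the sum of all fractional parts and of all integer parts from earlier scales. By Hoeffding's inequality, $|T-ET|\ge L/4$ has probability at most $2e^{-(\log n)^4/8}$.

Consequently, with probability at least $n^{-O(1)}$, all $N_h$ equal $M$, no later value occurs, and $|T-ET|<L/4$. By the pigeonhole principle there is an integer $t$ such that
$$|t-t_0-ET|\le L/4+1,\qquad \mu^{\otimes n}(t<U_{1,n}\le t+1)\ge n^{-O(1)} .$$
Set $a_n:=t/n$, which converges to the mean of $\mu$. Off the subsequence, let $a_n$ equal that mean.

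The density of $Q$ with respect to $\mu^{\otimes n}$ is at most $n^{O(1)}e^{-(U_{1,n}-t)}\mathbf 1\{U_{1,n}>t\}$. So, with $Q$-probability tending to $1$,
$$0<U_{1,n}-t<L/4,\qquad |T-ET|<L/4,\qquad \max_h|N_h-M|<b .$$
The first condition excludes later values. The first two then give $L\,|\sum_h(N_h-M)b^h|<L$, so (2) holds. The third forces $N_h=M$ for all $h$. ∎

## 4 Consequence for Importance Sampling

Let $g_k$ be the density of $G_k$ with respect to $p^{\otimes k}$. Draw $Y_1^k$ from $G_k$ and integrate out the remaining terms. The resulting importance factor is
$$\widehat P:=\frac{P(\mathcal E_n\mid X_1^k=Y_1^k)}{g_k(Y_1^k)} .$$
Since $\widehat P/P_n$ is the ratio of the densities of $Q_k$ and $G_k$,
$$E\,|\widehat P/P_n-1|\le2\|Q_k-G_k\| .$$
Under the hypotheses of Theorem 1 or Theorem 3, the factor is therefore $P_n(1+o(1))$ on a set of runs whose probability tends to $1$ under both $G_k$ and $Q_k$. This is the typical path property on which the estimator of [6] rests.

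Our results describe the structure of the zero variance law. The label is drawn from its true conditional distribution, for which we give no closed form. We make no claim about running time, or about the variance on the whole space.

## 5 Appendix

In 5.1 and 5.2, $n$ is large and implied constants depend only on $d,\lambda,\delta,\epsilon$. Given their $u$-values, the terms are independent with laws $p(\cdot\mid u)$ under all the distributions considered. We may therefore assume $X_i=U_i$.

Put $\beta:=(\epsilon-\delta)/2-3\gamma$, where $\gamma>0$ is so small that
$$\beta\ge2\gamma,\qquad \frac{d\lambda}\beta<\Big\lfloor\frac{2d\lambda}{\epsilon-\delta}\Big\rfloor+1.\tag{3}$$
Define
$$\eta:=n^{-\beta},\qquad\kappa:=\eta(\log n)^2,\qquad\rho^2:=n^{\delta-1+3\gamma}.$$
Then $\ell\rho^2\sim n^{3\gamma}/2$ and $n\rho^2/\eta^2=n^{\epsilon-3\gamma}$.

Given a frame, let $V$ be the real span of $1,F_1,\dots,F_r$, and let $\Lambda$ be the set of integer valued members of $V$. Let $\|\cdot\|_\infty$ be the supremum norm on $B$, and let $\langle t\rangle$ be the distance from $t$ to $\mathbb Z$. For a measure $\nu$ define
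$$\operatorname{gap}(\nu):=\inf\Big\{\Big(\sum_{x\in B}\nu(x)\langle g(x)\rangle^2\Big)^{1/2}:\ g\in V,\ \operatorname{dist}_\infty(g,\Lambda)>\kappa\Big\}.$$
The gap increases with the restriction of $\nu$ to $B$. For probability measures, the triangle inequality and the bound $\sum(\sqrt{\nu}-\sqrt{\nu'})^2\le\mathrm{KL}(\nu\|\nu')$ give
$$|\operatorname{gap}(\nu)-\operatorname{gap}(\nu')|\le\tfrac12\sqrt{\mathrm{KL}(\nu\|\nu')}.\tag{4}$$

### 5.1 Three lemmas pertaining to the gap

**Lemma 5.** *For every probability $q$ on the possible values of $U_1$, there is a frame satisfying (1) with*
$$q(B^c)=O(n^{\epsilon-1-3\gamma}\log n),\qquad\operatorname{gap}(q)\ge\rho .$$
*Moreover, $1,F_1,\dots,F_r$ is a $\mathbb Z$-basis of $\Lambda$, and $V$ has a basis of integer valued functions bounded by $n^{O(1)}$.*

**Proof.** We build sets $B_i$ and spaces $V_i$ of functions on $B_i$, each spanned by integer valued generators. Start with $B_0:=\operatorname{supp}q$, and take $1$ and the coordinate functions as generators.

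Let $\Lambda_i:=V_i\cap\mathbb Z^{B_i}$. The image $\mathbb T_i$ of $V_i$ in $(\mathbb R/\mathbb Z)^{B_i}$ is a compact group. Put $s_i:=(i+1)\eta$. Let $\mathcal A_i\subset\mathbb T_i$ be the image of the ball $\{g\in V_i:\|g\|_\infty\le s_i\}$, and let $v_i$ be its Haar probability.

Haar measure on $\mathbb T_0$ is obtained by giving the $d+1$ generators independent coefficients, uniform on $[0,1]$. Hence
$$v_0\ge\Big(\frac\eta{d+1}\Big)^{d+1}n^{-d\lambda}.\tag{5}$$

Suppose that some $g\in V_i$ satisfies
$$\operatorname{dist}_\infty(g,\Lambda_i)>2s_i,\qquad\sum_{x\in B_i}q(x)\langle g(x)\rangle^2<\rho^2 .$$
If there is no such $g$, stop. Otherwise, after subtracting an integer combination of the generators, we may assume that the coefficients of $g$ lie in $[0,1)$. Write $g=f+h$ with $f$ integer valued and $|h|\le1/2$. Set
$$B_{i+1}:=\{x\in B_i:|h(x)|\le\eta\},$$
add $f$ to the generators, and restrict all of them to $B_{i+1}$. By Chebyshev's inequality, the mass removed is at most $\rho^2/\eta^2$. The sum of the supremum norms of the generators at most triples.

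We claim that $v_{i+1}\ge2v_i$. Let $\varphi$ be Haar distributed on $\mathbb T_i$, and let $t$ be independent and uniform on $[0,1]$. Then $(\varphi+th)|_{B_{i+1}}$ is Haar distributed on $\mathbb T_{i+1}$. Indeed, its law is invariant under restrictions of elements of $\mathbb T_i$. It is also invariant under real multiples of $h$, because $h\equiv g$ modulo $1$ belongs to $\mathbb T_i$.

The sets $\mathcal A_i$ and $\mathcal A_i-g$ are disjoint, since $\operatorname{dist}_\infty(g,\Lambda_i)>2s_i$. If $\varphi$ lies in one of them, then $\varphi+th$ is congruent to $a+th$ or to $a-(1-t)h$, for some $a\in V_i$ with $\|a\|_\infty\le s_i$. Restricted to $B_{i+1}$, both functions belong to $V_{i+1}$ and are bounded by $s_{i+1}$. This proves the claim.

By (5), the construction stops at an index $I=O(\log n)$. Take $B:=B_I$ and $V:=V_I$. The bounds on $q(B^c)$ and on the generators follow. Since $2s_I\le\kappa$, the stopping rule gives $\operatorname{gap}(q)\ge\rho$. The constant $1$ is a primitive element of the lattice $\Lambda$, so it extends to a basis $1,F_1,\dots,F_r$.

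Finally, the open ball of radius $1/2$ in $V$ maps injectively into $\mathbb T_I$. Comparing its volume with that of the ball of radius $s_I$ gives
$$1\ge(2s_I)^{-(r+1)}v_I\ge\kappa^{-(r+1)}v_0 .$$
By (5), $r\le d+d\lambda/\beta+o(1)$. As $r$ is an integer, (3) yields (1). ∎

In the next two lemmas the frame comes from Lemma 5. We assume $r\ge1$, since their conclusions are trivial when $r=0$.

**Lemma 6.** *Fix $c>0$; implied constants may also depend on $c$. Let $\nu$ be a probability on $B$ with $\operatorname{gap}(\nu)\ge c\rho$, and let $\ell/2\le j\le n$. Let $\mu$ and $\Sigma$ be the mean and covariance of $F$ under $\nu$. Let $p_j$ be the mass function of the $F$-sum of $j$ independent draws from $\nu$.*

*(a) $\Sigma$ is invertible, and $\Delta_j:=\det(2\pi j\Sigma)^{1/2}\le n^{O(1)}$. Uniformly in $s\in\mathbb Z^r$,*
$$\Delta_j\,p_j(s)=\exp\Big(-\frac{(s-j\mu)^T\Sigma^{-1}(s-j\mu)}{2j}\Big)+O(\kappa).$$

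*(b) Suppose $j\mu\in\mathbb Z^r$. Given that the $F$-sum equals $j\mu$, the first draw has law $(1+\psi)\nu$, where $|\psi|\le1$ and $\int\psi^2d\nu=O(\kappa^2/j)$.*

**Proof.** For $\xi\in\mathbb R^r$ put
$$g_\xi:=\xi\cdot(F-\mu),\qquad\sigma^2=\sigma(\xi)^2:=\xi^T\Sigma\xi,\qquad\phi(\xi):=\int e^{2\pi\mathrm i g_\xi}d\nu .$$
Let $\Omega:=\{\xi:\|g_\xi\|_\infty\le2\kappa\}$, a symmetric convex body.

*The covariance.* On the boundary of $\Omega$, the function $g_\xi$ is at distance $2\kappa$ from $\Lambda$, so $\sigma\ge c\rho$. By homogeneity,
$$\|g_\xi\|_\infty\le\frac{2\kappa}{c\rho}\,\sigma(\xi)\qquad\text{for all }\xi.\tag{6}$$
Thus $\Sigma$ is invertible. Put $z(x):=|\Sigma^{-1/2}(F(x)-\mu)|$. From (6), $j\rho^2\to\infty$ and $\int z^2d\nu=r$, we get
$$1\le\max_Bz\le\kappa\sqrt j.\tag{7}$$
Also, $\det\Sigma$ is the Gram determinant in $L^2(\nu)$ of a $\mathbb Z$-basis of $\Lambda$. It is at most the Gram determinant of the bounded integer basis in Lemma 5. Hence $\Delta_j\le n^{O(1)}$.

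*Large frequencies.* Suppose $\xi\notin\Omega+\mathbb Z^r$. Then $\xi\cdot F-t$ is at distance more than $\kappa$ from $\Lambda$ for every real $t$. Otherwise we could subtract a nearest element of $\Lambda$ and center the difference, obtaining an integer translate of $\xi$ in $\Omega$. Since $1-\cos2\pi t\ge8\langle t\rangle^2$,
$$|\phi(\xi)|=\max_t\int\cos2\pi(\xi\cdot F-t)\,d\nu\le1-8c^2\rho^2.\tag{8}$$
So $|\phi|^{j-1}$ is smaller than any power of $1/n$ at these frequencies.

*Small frequencies.* The set $\Omega$ maps injectively into $\mathbb R^r/\mathbb Z^r$, because an integer valued function with oscillation at most $8\kappa$ is constant. On $\Omega$, Taylor's formula gives $\log\phi=-2\pi^2\sigma^2(1+O(\kappa))$. Therefore
$$\phi^j=e^{-2\pi^2j\sigma^2}+O(\kappa e^{-j\sigma^2}),\tag{9}$$
and likewise with $j-1$ in place of $j$.

Insert (8) and (9) in the inversion formula
$$p_j(s)=\int_{\mathbb R^r/\mathbb Z^r}\phi(\xi)^je^{-2\pi\mathrm i\,\xi\cdot(s-j\mu)}d\xi .$$
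The Gaussian integral over $\Omega$ extends to $\mathbb R^r$ with negligible error, since $\sigma\ge c\rho$ outside $\Omega$. This proves (a).

For (b), we have $1+\psi(x)=p_{j-1}(j\mu-F(x))/p_j(j\mu)$. Hence
$$p_j(j\mu)\,\psi(x)=\int_{\mathbb R^r/\mathbb Z^r}\phi^{j-1}\big(e^{2\pi\mathrm i g_\xi(x)}-\phi\big)\,d\xi .$$
By (8), only $\Omega$ matters. There $|g_\xi(x)|\le z(x)\sigma$, and the bracket equals
$$2\pi\mathrm i\,g_\xi(x)+O\big((1+z(x)^2)\sigma^2\big).$$
The linear term is odd in $\xi$, so it integrates to zero against the Gaussian term of (9). Using (a) and then (7),
$$\psi=O\Big(\frac{\kappa z}{\sqrt j}+\frac{1+z^2}j\Big)=O\Big(\frac{\kappa(1+z)}{\sqrt j}\Big).$$
Both claims follow from (7) and $\int z^2d\nu=r$. ∎

Let $\nu_{j,s}$ be the law of one term of the bridge with parameters $(j,s)$. The hypothesis of the next lemma concerns this true conditional law only.

**Lemma 7.** *Let $\ell/2\le j\le n$ and $\operatorname{gap}(\nu_{j,s})\ge\rho/2$. Then $s/j$ is interior to the convex hull of $F(B)$, and*
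$$\operatorname{gap}(\Pi^{s/j})\ge\rho/4,\qquad\mathrm{KL}(\nu_{j,s}\,\|\,\Pi^{s/j})=O(\kappa^2/j).$$

**Proof.** Write $\nu:=\nu_{j,s}$. Under $\nu$, the map $F$ has mean $s/j$ by symmetry, and invertible covariance by Lemma 6. So $s/j$ is an interior point.

Write $\Pi:=\Pi^{s/j}$, and let $\mathcal B$ be the event that the $F$-sum of $j$ terms equals $s$. The bridge is also $\Pi^{\otimes j}(\cdot\mid\mathcal B)$. Superadditivity of relative entropy gives
$$j\,\mathrm{KL}(\nu\|\Pi)\le-\log\Pi^{\otimes j}(\mathcal B)<\infty.\tag{10}$$

There is an absolute constant $C_0$ such that
$$w\min(\log^2w,|\log w|)\le C_0(w\log w-w+1)\qquad(w>0),$$
because the ratio of the two sides is bounded near $0$, $1$ and $\infty$. Put
$$\tau:=\frac1{2(1+C_0)},\qquad\nu':=\tau\nu+(1-\tau)\Pi,\qquad w:=\frac{d\nu'}{d\Pi}.$$
Under $\nu'$ the mean of $F$ is $s/j$, and $\operatorname{gap}(\nu')\ge\sqrt\tau\,\rho/2$. Lemma 6 therefore applies to $\nu'$. It shows that $\nu'^{\otimes j}(\mathcal B)\ge n^{-O(1)}$, and that $\nu'^{\otimes j}(\cdot\mid\mathcal B)$ has marginals $(1+\psi)\nu'$ with $\psi$ as in (b).

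Any law carried by $\mathcal B$ has relative entropy at least $-\log\Pi^{\otimes j}(\mathcal B)$ with respect to $\Pi^{\otimes j}$. Applying this to $\nu'^{\otimes j}(\cdot\mid\mathcal B)$ gives
$$-\log\Pi^{\otimes j}(\mathcal B)\le O(\log n)+j\int(1+\psi)\log w\,d\nu'.\tag{11}$$
Since $|\psi|\le1$, we have $|\psi\log w|\le\psi^2+\min(\log^2w,|\log w|)$. The integral in (11) is thus at most
$$(1+C_0)\,\mathrm{KL}(\nu'\|\Pi)+O(1/j)\le\tfrac12\mathrm{KL}(\nu\|\Pi)+O(1/j),$$
where the last step uses convexity of relative entropy.

Combining this with (10), we obtain $\mathrm{KL}(\nu\|\Pi)=O(\log n/j)=o(\rho^2)$. By (4), $\operatorname{gap}(\Pi)\ge\rho/4$.

Lemma 6(b) now applies to $\Pi$, whose conditioned marginal is $\nu$. Relative entropy is at most the chi-square divergence, so the last claim follows. ∎

### 5.2 Proof of Theorem 1

All probabilities and entropies are taken under $Q$, which is exchangeable. Split the sample into the run $U_1^k$, the middle block $Z:=U_{k+1}^{k+\ell}$ and the last block $W$. Let $q$ be the law of $Z_1$ given $W$, and choose the frame by applying Lemma 5 to $q$.

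*Step 1: the outliers.* Given $W$, each of the first $n-\ell$ terms has law $q$. By Lemma 5 and Markov's inequality, (i) fails with probability $O(n^{-3\gamma}\log n)$.

*Step 2: the gap persists along the run.* For $0\le i\le k$, let $T_i=(j_i,y_i)$ be the number and the $F$-sum of the ordinary terms with indices in $(i,n-\ell]$. In particular $T_0=(m,y)$. The $\sigma$-fields
$$\mathcal F_i:=\sigma(W,U_1^i,T_i)$$
increase with $i$. Let $q_i$ be the law of $Z_1$ given $\mathcal F_i$.

Given $W$, the pair $T_k$ takes at most $n^{O(1)}$ values, because it is determined by the sums of the bounded integer basis in Lemma 5. The sum of $Z$ also takes at most $n^{O(1)}$ values, and given this sum, $Z$ is independent of $(W,U_1^k)$. Since $T_k$ is symmetric in the terms of $Z$,
$$\begin{aligned}\ell\,H(Z_1\mid\mathcal F_k)&\ge H(Z\mid\mathcal F_k)\\&\ge H(Z\mid W,U_1^k)-O(\log n)\\&\ge H(Z)-O(\log n).\end{aligned}$$
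On the other hand, $W$ has $\ell$ terms, so exchangeability gives
$$H(Z)=\sum_{h=0}^{\ell-1}H(Z_{h+1}\mid Z_1^h)\ge\ell\,H(Z_1\mid W).$$
It follows that
$$E\,\mathrm{KL}(q_k\|q)=H(Z_1\mid W)-H(Z_1\mid\mathcal F_k)=O(\log n/\ell).$$

The sequence $(q_i)$ is a martingale and $q$ is $\mathcal F_0$-measurable. So $\mathrm{KL}(q_i\|q)$ is a nonnegative submartingale. By Doob's inequality,
$$Q\Big(\max_{i\le k}\mathrm{KL}(q_i\|q)>\rho^2\Big)=O(n^{-3\gamma}\log n).$$
Outside this event, (4) gives $\operatorname{gap}(q_i)\ge\rho/2$ for all $i\le k$.

Given $\mathcal F_i$ and the outliers, the remaining ordinary terms form the bridge with parameters $T_i$. The restriction of $q_i$ to $B$ is therefore $\nu_{j_i,y_i}$ times a factor at most $1$. Hence $\operatorname{gap}(\nu_{j_i,y_i})\ge\operatorname{gap}(q_i)$.

Call a state $(j,s)$ *good* if its bridge is defined and it satisfies the hypotheses of Lemma 7. Let $\mathcal G$ be the event that (i) holds and $T_0,\dots,T_k$ are all good. Property (i) implies $j_i\ge\ell/2$, so we have shown that
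$$Q(\mathcal G^c)=O(n^{-3\gamma}\log n).$$
By Markov's inequality, $Q^\omega(\mathcal G^c)\le n^{-\gamma}/2$ outside a set of labels of probability at most $n^{-\gamma}$. Fix such a label. It satisfies (i) and its state $T_0$ is good, since both properties depend only on the label.

*Step 3: proof of (ii).* Under $Q^\omega$, the next ordinary term in state $(j,s)$ has law $\nu_{j,s}$. Let $G'$ be the scheme that uses $\Pi^{s/j}$ in good states and $\nu_{j,s}$ in the others, with an arbitrary rule where the bridge is undefined. The chain rule and Lemma 7 give
$$\mathrm{KL}(Q_k^\omega\|G')\le\sum_{j\le n}O(\kappa^2/j)=O(\kappa^2\log n).$$
The schemes $G'$ and $G_k^\omega$ agree until they reach a state that is not good. Hence
$$\|G'-G_k^\omega\|\le Q^\omega(\mathcal G^c)+\|Q_k^\omega-G'\| .$$
By Pinsker's inequality and $\beta\ge2\gamma$,
$$\|Q_k^\omega-G_k^\omega\|\le n^{-\gamma}/2+O(\kappa\sqrt{\log n})\le n^{-\gamma}.$$

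*Step 4: proof of (iii).* Since $T_0$ is good, Lemma 7 gives $\operatorname{gap}(\Pi)\ge\rho/4$. With the mass functions $p_j$ computed under $\Pi$, the density in (iii) equals
$$p_{m-i}\Big(y-\sum_{h\le i}F(x_h)\Big)\Big/p_m(y).$$
Apply Lemma 6(a) to the numerator and the denominator. This gives the stated formula with $R=O(\kappa)=o(n^{-\gamma})$.

Averaging (ii) over the labels gives $\|Q_k-G_k\|\le2n^{-\gamma}$. ∎

### 5.3 Proof of Theorem 3

Put $K:=\lceil2/\alpha\rceil$ and define
$$\tilde u:=\begin{cases}\lfloor n^2\min(u,n^{K+2})\rfloor&\text{if }u\ge-n^K,\\-n^{K+6}&\text{otherwise,}\end{cases}\qquad\tilde{\mathcal E}_n:=\Big\{\sum_i\tilde u(X_i)>n^3a_n\Big\}.$$
The function $\tilde u$ is integer valued and bounded by $n^{K+6}$.

For large $n$, no summand is below $-n^K$ on $\tilde{\mathcal E}_n$. There $\tilde u(X_i)\le n^2U_i$ for all $i$, so $\tilde{\mathcal E}_n\subset\mathcal E_n$. The distance between the two conditional laws is thus $1-Q(\tilde{\mathcal E}_n)$.

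Conversely, $\tilde{\mathcal E}_n$ holds whenever
$$\min_iU_i\ge-n^K\qquad\text{and}\qquad U_{1,n}>na_n+1/n .$$
If no summand exceeds $n^{K+2}$, this follows from the size of the rounding errors. Otherwise $\sum_i\tilde u(X_i)\ge n^{K+4}-n^{K+3}$. For integer summands there is no rounding error, and the second condition can be replaced by $\mathcal E_n$. It remains to show that these conditions have $Q$-probability tending to $1$.

The probability $P(\mathcal E_n\mid U_1=t)$ is nondecreasing in $t$. Hence
$$Q\big(\min_iU_i<-n^K\big)\le nP(U_1<-n^K)=O(1/n).$$
This settles the integer case.

Now assume that $U_1$ has no atoms. Let $\bar F(t):=P(U_1>t)$, and define $\zeta_n>0$ by
$$\zeta_n^2:=\sup_tP(t<U_1\le t+1/n).$$
By uniform continuity, $\zeta_n\to0$. Under $Q$ and given $U_2^n$, the variable $U_1$ has its original law conditioned to exceed $Y:=na_n-\sum_{i\ge2}U_i$. Splitting according to whether $\bar F(Y)>\zeta_n$, and using $\bar F(U_1)\le\bar F(Y)$, we get
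$$Q(U_{1,n}\le na_n+1/n)\le\zeta_n+Q(\bar F(U_1)\le\zeta_n).$$

Choose $\bar a$ strictly between $\limsup a_n$ and $\operatorname{ess\,sup}U_1$. For large $n$ we have $P_n\ge\bar F(\bar a)^n$. Superadditivity then gives
$$\mathrm{KL}(Q_1\|p)\le\tfrac1n\log(1/P_n)=O(1).$$
The event $\{\bar F(U_1)\le\zeta_n\}$ has $p$-probability $\zeta_n$. By the data processing inequality,
$$Q(\bar F(U_1)\le\zeta_n)\le\frac{\mathrm{KL}(Q_1\|p)+\log2}{\log(1/\zeta_n)}\longrightarrow0 .$$
Thus $Q(\tilde{\mathcal E}_n)\to1$, and Theorem 1 applies to $\tilde u$ and $\tilde{\mathcal E}_n$. ∎

## References

1. T. V. Arak and A. Yu. Zaitsev. Uniform limit theorems for sums of independent random variables. *Proc. Steklov Inst. Math.* 174 (1988).
2. I. Armendáriz, S. Grosskinsky and M. Loulakis. Zero-range condensation at criticality. *Stochastic Process. Appl.* 123 (2013).
3. I. Armendáriz and M. Loulakis. Conditional distribution of heavy tailed random variables on large deviations of their sum. *Stochastic Process. Appl.* 121 (2011).
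4. M. Berta, L. Gavalakis and I. Kontoyiannis. A third information-theoretic approach to finite de Finetti theorems. arXiv:2304.05360.
5. J. Blanchet, K. Leder and P. Glynn. Efficient simulation of light-tailed sums: an old-folk song sung to a faster new tune. In *Monte Carlo and Quasi-Monte Carlo Methods 2008*, Springer (2009).
6. M. Broniatowski and V. Caron. Towards zero variance estimators for rare event probabilities. arXiv:1104.1464.
7. M. Broniatowski and V. Caron. Long runs under a conditional limit distribution. *Ann. Appl. Probab.* 24 (2014).
8. V. Caron. Importance sampling for multi-constraints rare event probability. arXiv:1401.3257.
9. I. Csiszár. Sanov property, generalized I-projection and a conditional limit theorem. *Ann. Probab.* 12 (1984).
10. A. Dembo and O. Zeitouni. Refinements of the Gibbs conditioning principle. *Probab. Theory Related Fields* 104 (1996).
11. P. Diaconis and D. Freedman. Finite exchangeable sequences. *Ann. Probab.* 8 (1980).
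12. P. Diaconis and D. Freedman. Conditional limit theorems for exponential families and finite versions of de Finetti's theorem. *J. Theoret. Probab.* 1 (1988).
13. P. Dupuis and H. Wang. Importance sampling, large deviations, and differential games. *Stoch. Stoch. Rep.* 76 (2004).
14. L. Gavalakis, O. Johnson and I. Kontoyiannis. Finite de Finetti bounds in relative entropy. arXiv:2407.12921.
15. G. Halász. Estimates for the concentration function of combinatorial number theory and probability. *Period. Math. Hungar.* 8 (1977).
16. S. Janson. Simply generated trees, conditioned Galton–Watson trees, random allocations and condensation. *Probab. Surv.* 9 (2012).
17. H. Nguyen and V. Vu. Optimal inverse Littlewood–Offord theorems. *Adv. Math.* 226 (2011).
18. T. Tao. Inverse theorems for sets and measures of polynomial growth. *Q. J. Math.* 68 (2017).
19. T. Tao and V. Vu. Inverse Littlewood–Offord theorems and the condition number of random discrete matrices. *Ann. of Math.* 169 (2009).
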